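\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\qt}{\mathcal{QT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Numerical range bounds for the ADI iteration on Banach spaces
and for infinite quasi-Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ADI iteration for the Sylvester equation $AX+XB+C=0$ when the
coefficients are bounded operators on Banach spaces, such as semi-infinite
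quasi-Toeplitz matrices on $\ell^p$. Suppose that the algebraic numerical
ranges of $A$ and $-B$ lie in two disjoint compact convex sets, neither of
which is a point. We construct parameters for which the relative error after
$k$ steps is $\mathcal O(kh^{-k})$, where $h>1$ is the conformal modulus of
the pair of sets.

For matrices on $\ell^p$ that are enclosed in discs by a norm bound, or satisfy
a more general condition of Gershgorin type, we give an explicit estimate for
arbitrary parameters. For discs, it raises the constant in a theorem of Robol
to the power $|1/2-1/p|$. For two disjoint discs the resulting order
$k^{|1-2/p|}h^{-k}$ is optimal in the worst case: no approximation of rank $k$
does better, already for bidiagonal Toeplitz coefficients and $C$ of rank one.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The subject of this work is the convergence of the ADI iteration for
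\begin{equation}\label{eq:sylv}
  AX+XB+C=0,
\end{equation}
where $A,B,C,X$ are bounded operators between complex Banach spaces. The
motivating case is the class $\qt_p$ of quasi-Toeplitz matrices, the sums of a
semi-infinite Toeplitz matrix with summable coefficients and a compact operator
on $\ell^p$. These appear in the analysis of random walks in the quarter plane,
where the relevant space is $\ell^\infty$ and Hilbert space estimates do not
apply directly.

The behavior of $k$ steps with parameters $\alpha_j,\beta_j$ is usually
described through
\[
  r_k(z):=\prod_{j=1}^k\frac{z-\alpha_j}{z-\beta_j},\qquad
  \mathcal Z(r_k;E,F):=\frac{\max_{E}|r_k|}{\min_{F}|r_k|},
\]
for suitable sets $E,F\subseteq\mathbb C$. Write $D(z_0,\rho)$ for a closed disc
and $E_\eps$ for the closed $\eps$-neighborhood of $E$. Robol
\cite[Theorem~3.5]{robol} proved that, in any induced norm, the hypothesis
\begin{equation}\label{eq:discs}
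\begin{gathered}
  \norm{A-z_AI}\le\rho_A,\qquad \norm{B-z_BI}\le\rho_B,\\
  E=D(z_A,\rho_A),\qquad F=D(-z_B,\rho_B)
\end{gathered}
\end{equation}
implies, for $\eps_A,\eps_B>0$, that the $k$-th iterate satisfies
\begin{equation}\label{eq:robol}
  \norm{X-X^{(k)}}\le
  \Big(1+\frac{\rho_A}{\eps_A}\Big)\Big(1+\frac{\rho_B}{\eps_B}\Big)\,
  \mathcal Z(r_k;E_{\eps_A},F_{\eps_B})\,\norm X .
\end{equation}
For disjoint discs, the classical parameters and $\eps_A=\eps_B=1/k$ turn this
into a relative error $\mathcal O(k^2h^{-k})$, where $h=h(E,F)$ is the modulus
defined in Section~\ref{sec:prelim}. Both the restriction to discs and the
factor $k^2$ are losses, and we address them as follows.

\begin{itemize}
\item On arbitrary Banach spaces, the discs can be replaced by any disjoint
compact convex sets, not reduced to points, that contain the algebraic numerical
ranges of $A$ and $-B$. For suitable parameters,
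\[
  \norm{X-X^{(k)}}\le c(E,F)\,k\,h^{-k}\,\norm X
\]
(Theorem~\ref{thm:main}). The sets may have corners or be segments, and the rate
can be much better than that of any enclosing discs (Remark~\ref{rem:rate}).

\item For matrices on $\ell^p$ satisfying \eqref{eq:discs}, the two factors in
parentheses in \eqref{eq:robol} can be raised to the power $|1/2-1/p|$. With an
additional factor $4$, this extends to convex sets containing a family of discs
of Gershgorin type (Theorem~\ref{thm:lp}). For disjoint discs, the relative
error becomes $\mathcal O(k^{|1-2/p|}h^{-k})$.

\item For every pair of disjoint discs of positive radii and every $p$, this
order is the best possible in the worst case over $\qt_p$. The lower bound uses
$C$ of rank one and holds for all approximations of rank $k$
(Theorem~\ref{thm:lower}). In particular, the factor $k$ in the first result
cannot be lowered in general.
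\end{itemize}

\subsection{Related work}

On Hilbert spaces the theory is well developed, see \cite{bt,cks}. There the
numerical range is a spectral set with constant $1+\sqrt2$ \cite{cp}, and indeed
with constant $2$ by the recent proofs of Crouzeix's conjecture \cite{jin,ls}.
The analysis therefore reduces to the Zolotarev problem of minimizing
$\mathcal Z$. For convex sets with nonempty interior, Rubin, Townsend and Wilber
\cite{rtw} showed that the minimum is $\mathcal O(h^{-k})$, using the Faber
rational functions of Ganelius. Our parameters come from a variant of their
construction.

On Banach spaces this reduction fails, since the numerical range need not be a
spectral set with any constant \cite{blazhko,kania}. The best general
substitutes that we know of are in \cite[Proposition~3.3]{blazhko}. The first is
a constant of order $\eps^{-1}$ on the $\eps$-neighborhood of the numerical
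range, which Theorem~\ref{thm:any} lowers to $\eps^{-3/4}$. The second is a
constant of order $\eps^{-1/2}$ under a norm bound. It already yields
$\mathcal O(kh^{-k})$ under \eqref{eq:discs}, and it is the case of a single disc
and $p\in\{1,\infty\}$ in Lemma~\ref{lem:lp}.

The core of Theorem~\ref{thm:main} is an estimate of Faber type. Toh and
Trefethen \cite{tt} bound the $k$-th Faber polynomial of an operator by
$\mathcal O(k)$ using the norm of the resolvent; applied to both $A$ and $B$,
such an argument loses a factor $k^2$. We obtain $\mathcal O(\sqrt k)$ for every
compact convex set, other than a point, containing the numerical range. For a
disc this order is the sharp power inequality of Bollob\'as, Browder and Crabb,
see \cite{cdm}. One of our tools, the Laplace transform combined with Carlson's
inequality, is familiar from the work of Brenner and Thom\'ee \cite{brenner}.

The $\ell^p$ estimate uses changes of density in the spirit of Maurey, Johnson
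and Jones, and Rubio de Francia \cite{gcrf,jj}. For a single disc its exponent,
with an unspecified constant, is also accessible by transference \cite{haase}.
The same exponent governs the powers of strongly Kreiss bounded operators on
$L^p$, up to logarithms \cite{ac}. The extremal examples in that theory are
M\"obius transforms of the shift \cite{ac,ln}, and our lower bound starts from
them.

\section{Sylvester equations with separated numerical ranges}

\subsection{Preliminaries and notation}\label{sec:prelim}

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ whose dependence is
specified in each statement, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\begin{definition}
The \emph{algebraic numerical range} of a bounded operator $A$ is
\[
  V(A):=\bigcap_{z\in\mathbb C}D(z,\norm{A-zI}).
\]
\end{definition}

Thus $V(A)$ lies in every disc allowed by \eqref{eq:discs}. It is compact and
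convex, contains the spectrum $\sigma(A)$, and commutes with affine changes of
variable. Moreover, for $x\ge0$ and $z\notin V(A)$,
\begin{equation}\label{eq:nr}
  \norm{e^{xA}}\le e^{x\max\re V(A)},\qquad
  \norm{(zI-A)^{-1}}\le\frac1{\dist(z,V(A))};
\end{equation}
see \cite{bd} and \cite[Section~2]{blazhko}. For a matrix acting on
$\ell^\infty$ (resp.\ $\ell^1$), $V(A)$ is the closed convex hull of the
Gershgorin discs of the rows (resp.\ columns).

\begin{definition}
A \emph{convex pair} consists of two disjoint compact convex sets
$E,F\subseteq\mathbb C$, each with more than one point. Its \emph{modulus} is the
number $h>1$ for which there is a conformal map
\[
  \Phi:\ \Omega:=\widehat{\mathbb C}\setminus(E\cup F)\longrightarrow\{1<|w|<h\},
\]
with $|\Phi|\to1$ at $E$ and $|\Phi|\to h$ at $F$.
\end{definition}

Equivalently, $1/\log h$ is the capacity of the condenser $(E,F)$. A theorem of
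Gonchar, recalled in \cite[(1.2)]{rtw}, states that
\begin{equation}\label{eq:gonchar}
  \mathcal Z(r;E,F)\ge h^{-k}\qquad\text{for every rational $r$ of degree $k$.}
\end{equation}

We use two classical facts on Hardy spaces \cite{garnett}. By the
Hardy--Littlewood theorem, the radial maximal function of $f\in H^2$ of the disc
has $L^2$ norm $\lesssim\norm f_{H^2}$. By Carleson's embedding theorem, if a
positive measure $\nu$ on the right half-plane gives mass at most $4a$ to every
square of side $a$, then $\norm f_{L^2(\nu)}\lesssim\norm f_{H^2}$ for $f\in H^2$
of the half-plane. Both constants are absolute.

\subsection{The ADI iteration}

If $\sigma(A)$ and $\sigma(-B)$ are disjoint, \eqref{eq:sylv} has a unique
solution $X$. Given $\beta_j\notin\sigma(A)$ and $\alpha_j\notin\sigma(-B)$, put
$m_j(z)=(z-\alpha_j)/(z-\beta_j)$. The ADI iterates are $X^{(0)}=0$ and
\begin{equation}\label{eq:adi}
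  X^{(j)}=m_j(A)X^{(j-1)}m_j(-B)^{-1}
  +(\beta_j-\alpha_j)(A-\beta_jI)^{-1}C(B+\alpha_jI)^{-1},
\end{equation}
where $f(-B)^{-1}$ stands for $(1/f)(-B)$. Hence
$\operatorname{rank}X^{(k)}\le k\operatorname{rank}C$, and the error is
\cite[Section~3.2]{robol}
\begin{equation}\label{eq:err}
  X-X^{(k)}=r_k(A)\,X\,r_k(-B)^{-1}.
\end{equation}
In bounds involving $\mathcal Z(r_k;E_{\eps_A},F_{\eps_B})$ we always assume that
$\beta_j\notin E_{\eps_A}$ and $\alpha_j\notin F_{\eps_B}$ for all $j$.

\section{Convergence of ADI on Banach spaces}

The bound \eqref{eq:robol} comes from taking norms inside a Cauchy integral,
which discards all cancellation. We recover the cancellation on arcs that can be
separated from $V(A)$ by a line. The argument has three parts.
\begin{itemize}
\item In Section~\ref{sec:arc} we bound the contribution of one such arc.
\item In Section~\ref{sec:level} we cover a contour close to $E$ by
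$\mathcal O(\sqrt k)$ such arcs, on each of which $\Phi^k$ behaves like an
exponential and contributes $\mathcal O(1)$.
\item In Section~\ref{sec:param} we turn $\Phi^k$ into a rational function of
degree $k$.
\end{itemize}

\subsection{Integrating the resolvent along an arc}\label{sec:arc}

For a function $g$ on an arc, $g'$ is the derivative $dg/dz$ along the arc, and
$L^2$ norms refer to arc length.

\begin{lemma}\label{lem:arc}
Let $E\supseteq V(A)$ be compact and convex, and let $\Gamma$ be a compact subarc
of a closed convex $C^1$ curve with $d:=\dist(\conv\Gamma,E)>0$. Put
$\mathcal I(g)=\int_\Gamma g(z)(zI-A)^{-1}dz$. Then, with absolute constants:
\begin{enumerate}
\item[(i)] $\norm{\mathcal I(g)}\lesssim d^{-1/2}\norm g_{L^2(\Gamma)}$;
\item[(ii)] if $g$ is Lipschitz and vanishes at both ends of $\Gamma$, then for
all $\tau\in\mathbb C$
\[
  \norm{\mathcal I(g)}^2\lesssim\norm g_{L^2(\Gamma)}\,\norm{g'-\tau g}_{L^2(\Gamma)}.
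\]
\end{enumerate}
\end{lemma}

\begin{proof}
After a rigid motion, which only rotates $\tau$, we may assume $\re z\le-d/2$ on
$E$ and $\re z\ge d/2$ on $\Gamma$. By \eqref{eq:nr}, we have
$(zI-A)^{-1}=\int_0^\infty e^{-xz}e^{xA}dx$ on $\Gamma$, and
\[
  \norm{\mathcal I(g)}\le\int_0^\infty|\hat g(x)|e^{-xd/2}dx,\qquad
  \hat g(x):=\int_\Gamma g(z)e^{-xz}dz .
\]
The part of a convex curve inside a square of side $a$ has length at most $4a$.
By the Paley--Wiener and Carleson theorems, the Laplace transform maps
$L^2(0,\infty)$ into $L^2(\Gamma)$ with norm $\lesssim1$. By duality,
\begin{equation}\label{eq:planch}
  \norm{\hat g}_{L^2(0,\infty)}\lesssim\norm g_{L^2(\Gamma)},
\end{equation}
and (i) follows from the Cauchy--Schwarz inequality.

For (ii), integration by parts shows that $(x-\tau)\hat g(x)$ is the transform of
$g'-\tau g$. For $b>0$ we have $\int_0^\infty(b^2+|x-\tau|^2)^{-1}dx\le\pi/b$, so
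Cauchy--Schwarz and \eqref{eq:planch} give
\[
  \Big(\int_0^\infty|\hat g|\,dx\Big)^2\lesssim
  b\norm g^2_{L^2(\Gamma)}+b^{-1}\norm{g'-\tau g}^2_{L^2(\Gamma)} .
\]
It remains to minimize over $b$.
\end{proof}

Part (i) already extends \eqref{eq:robol} to convex sets, with a smaller exponent.

\begin{theorem}\label{thm:any}
Let $E\supseteq V(A)$ and $F\supseteq V(-B)$ be disjoint compact convex sets, and
let $L_A,L_B$ be the perimeters of $E_{\eps_A},F_{\eps_B}$. For arbitrary
parameters, and with an absolute constant,
\[
  \norm{X-X^{(k)}}\lesssim\Big(\frac{L_AL_B}{\eps_A\eps_B}\Big)^{3/4}
  \mathcal Z(r_k;E_{\eps_A},F_{\eps_B})\,\norm X .
\]
\end{theorem}

\begin{proof}
Drop the subscript $A$. By \eqref{eq:err} and symmetry, it suffices to prove
$\norm{f(A)}\lesssim(L/\eps)^{3/4}$ for $f$ holomorphic near $E_\eps$ with
$|f|\le1$ on $E_\eps$. Let $N=\lceil(4\pi L/\eps)^{1/2}\rceil$. Since
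$L\ge2\pi\eps$, we have $N\lesssim(L/\eps)^{1/2}$.

Cut the convex $C^1$ curve $\partial E_\eps$ into at most $2N$ arcs, each of
length at most $L/N$ and with tangent turning by at most $2\pi/N$. Each arc stays
within $2\pi L/N^2\le\eps/2$ of the tangent line at its first point, and this
line has distance $\eps$ from $E$. So Lemma~\ref{lem:arc}(i) applies with
$d\ge\eps/2$, and Cauchy's formula gives
$\norm{f(A)}\lesssim N(L/(N\eps))^{1/2}\lesssim(L/\eps)^{3/4}$.
\end{proof}

\subsection{Subdividing a level curve}\label{sec:level}

Let $E$ be compact and convex, with more than one point. Let $\Psi$ map
$\{|w|>1\}$ conformally onto $\mathbb C\setminus E$, with $\Psi(\infty)=\infty$.
On the half-plane $\zeta=\eta+it$, $\eta>0$, define
\[
  \psi(\zeta):=\Psi(e^\zeta),\qquad
  P(\zeta):=\frac{\psi''(\zeta)}{\psi'(\zeta)}
  =1+\frac{w\Psi''(w)}{\Psi'(w)},\quad w=e^\zeta .
\]
The convexity of $E$ implies $\re P>0$ \cite[Chapter~2]{pommerenke}. As a function
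of $e^{-\zeta}$, $P$ is holomorphic in the unit disc and equals $1$ at the origin.
The level curves $t\mapsto\psi(\eta+it)$ are convex, because the derivative of
their tangent angle is $\re P$.

Since $E$ may have corners, the arcs in the next result have variable length.

\begin{lemma}\label{lem:subdiv}
Let $0<\delta\le1$ and $z(t):=\psi(\delta+it)$. There are
$N\lesssim\delta^{-1/2}$ closed intervals $I_j\subsetneq\mathbb R/2\pi\mathbb Z$,
Lipschitz functions $\chi_j\ge0$ supported in $I_j$ with $\sum_j\chi_j=1$, and
complex numbers $\sigma_j\neq0$, such that
\begin{enumerate}
\item[(a)] $|I_j|\lesssim\delta^{1/2}$ and $|\chi_j'|\lesssim|I_j|^{-1}$;
\item[(b)] $|z'|\asymp|\sigma_j|$ on $I_j$, and
$\norm{z'/\sigma_j-1}_{L^2(I_j)}\lesssim\delta\,|I_j|^{-1/2}$;
\item[(c)] the convex hull of $z(I_j)$ does not meet $E$.
\end{enumerate}
All the constants are absolute.
\end{lemma}

\begin{proof}
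\emph{The local scale.} Put $Q=1+P$. The growth bound $|P|\le\coth(\eta/2)$ for
functions with positive real part, and the Schwarz--Pick lemma, give
\begin{equation}\label{eq:Q}
  \max\{1,|P|\}\le|Q|\le2+2/\eta,\qquad |Q'|\le|Q|/\eta .
\end{equation}
Hence $H=\log(\eta^2|Q(\eta+it)|)$ satisfies $\partial_\eta H\ge1/\eta$ and
$|\partial_tH|\le1/\eta$. By \eqref{eq:Q} and the implicit function theorem, the
equation
\begin{equation}\label{eq:scale}
  \lambda(t)^2\,|Q(\lambda(t)+it)|=4\delta
\end{equation}
defines a smooth $2\pi$-periodic function with
$\delta\le\lambda\le2\delta^{1/2}$ and $|\lambda'|\le1$.

Since $\re Q>0$, we have $|Q|^{1/2}\le\sqrt2\re Q^{1/2}$, and the mean of the right
side over a period in $t$ is $2$. So $Q^{1/4}$, as a function of $e^{-\zeta}$, has
$H^2$ norm at most $\sqrt2$. The Hardy--Littlewood theorem yields
\[
  \pi\le\Lambda:=\int_0^{2\pi}\frac{dt}{\lambda(t)}
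  =\frac1{2\delta^{1/2}}\int_0^{2\pi}|Q(\lambda(t)+it)|^{1/2}dt
  \lesssim\delta^{-1/2}.
\]

\emph{The oscillation of $z'$.} Fix $t_0$, and put $\lambda=\lambda(t_0)$,
$\zeta_0=\lambda+it_0$, $\sigma=i\psi'(\zeta_0)$ and
$J=[t_0-\lambda,t_0+\lambda]$. We claim that
\begin{equation}\label{eq:osc}
  |z'|\asymp|\sigma|\ \text{ on }J,\qquad
  \norm{z'/\sigma-1}_{L^2(J)}\lesssim\delta\lambda^{-1/2}.
\end{equation}
Let $\zeta=\eta+it$ with $0<\eta\le\lambda$ and $t\in J$. Join $\zeta_0$ to
$\zeta$ by two segments meeting at $\lambda+it$. Integrating
$|\nabla\log|Q||\le1/\eta$ along this path and using \eqref{eq:scale}, we get
\begin{equation}\label{eq:Ppoint}
  |P(\zeta)|\le\frac{e\lambda}{\eta}|Q(\zeta_0)|=\frac{4e\delta}{\lambda\eta}.
\end{equation}
A better bound holds in the mean. The Herglotz representation of $P$ has no linear
term, because $P\to1$ as $\eta\to\infty$. So there is a positive measure $\mu$ on
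$\mathbb R$ with
\[
  \re P(\zeta_0)=\int\frac{\lambda\,d\mu(s)}{|\zeta_0-is|^2},\qquad
  P(\zeta)-P(\zeta_0)=\int\frac{(\zeta_0-\zeta)\,d\mu(s)}{(\zeta-is)(\zeta_0-is)} .
\]
The $L^2(J)$ norm of $t\mapsto(\eta+it-is)^{-1}$ is at most $(\pi/\eta)^{1/2}$ if
$|s-t_0|\le2\lambda$, and at most $2(2\lambda)^{1/2}/|s-t_0|$ otherwise. In both
cases it is $\lesssim\lambda\eta^{-1/2}/|\zeta_0-is|$. As
$|\zeta-\zeta_0|\le2\lambda$, Minkowski's inequality gives
\begin{equation}\label{eq:Pmean}
  \norm{P(\eta+i\,\cdot)}_{L^2(J)}\lesssim
  \lambda^{1/2}|P(\zeta_0)|+\lambda\eta^{-1/2}\re P(\zeta_0)
  \lesssim\frac{\delta}{\lambda\,\eta^{1/2}} .
\end{equation}
Now $z'(t)/\sigma=e^{G(t)}$, where $G(t)$ is the integral of $P$ along the above
path from $\zeta_0$ to $\delta+it$. From \eqref{eq:Ppoint} and \eqref{eq:Pmean},
\begin{gather*}
  |G(t)|\le4e\,\frac\delta\lambda\Big(1+\log\frac\lambda\delta\Big)\le4e,\\
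  \norm G_{L^2(J)}\lesssim\frac\delta\lambda\,\lambda^{1/2}
  +\frac\delta\lambda\int_\delta^\lambda\eta^{-1/2}d\eta
  \lesssim\delta\lambda^{-1/2}.
\end{gather*}
The first bound implies $|e^G|\asymp1$ and $|e^G-1|\lesssim|G|$, so \eqref{eq:osc}
follows.

\emph{The partition.} Let $0<\gamma\le1/4$ be a constant to be fixed, and
$N=\lceil\Lambda/\gamma\rceil$. Choose increasing points $t_j$, with
$t_{j+N}=t_j+2\pi$, such that
\[
  \int_{t_j}^{t_{j+1}}\frac{dt}{\lambda(t)}=\frac\Lambda N\in[\gamma/2,\gamma].
\]
Put $I_j=[t_{j-1},t_{j+1}]$ and $\lambda_j=\lambda(t_j)$. Since
$|(\log\lambda)'|\le1/\lambda$, we have $\lambda_j/2\le\lambda\le2\lambda_j$ on
$I_j$, and therefore
\[
  \gamma\lambda_j/4\le|t_{j\pm1}-t_j|\le2\gamma\lambda_j .
\]
Let $\chi_j$ be the piecewise linear hat functions on these nodes, and let
$\sigma_j$ be the number $\sigma$ associated with the point $t_j$. Once $\gamma$
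is fixed, the bound on $N$ and (a) are clear, and (b) follows from \eqref{eq:osc}.

To obtain (c), note that \eqref{eq:osc} and Cauchy--Schwarz give
\[
  |z(t)-z(t_j)-\sigma_j(t-t_j)|\le c_1\gamma^{1/2}\delta|\sigma_j|,\qquad t\in I_j .
\]
Taking convex combinations, every point of $\conv z(I_j)$ lies within
$2c_1\gamma^{1/2}\delta|\sigma_j|$ of $z(I_j)$. On the other hand, $\psi$ is
univalent and omits $E$ on the open disc of radius $\delta$ about $\delta+it$. By
Koebe's one-quarter theorem and \eqref{eq:osc},
\[
  \dist(z(t),E)\ge\delta|z'(t)|/4\ge c_2\delta|\sigma_j|,\qquad t\in I_j .
\]
The constants $c_1,c_2$ do not depend on $\gamma$, so it suffices to take
$2c_1\gamma^{1/2}<c_2$.
\end{proof}

Combining the two lemmas gives the central estimate.

\begin{lemma}\label{lem:faber}
Let $E$ be as above and $U$ a neighborhood of $E$. Let $\varphi$ be holomorphic in
$U\setminus E$, with $|\varphi(z)|\to1$ as $z\to E$. If $V(A)\subseteq E$, then
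for all $k\ge1$
\[
  \Big\lVert\frac1{2\pi i}\oint\varphi(z)^k(zI-A)^{-1}dz\Big\rVert\lesssim\sqrt k .
\]
The contour is any level curve close enough to $E$, and the constant depends only
on $E$ and $\varphi$.
\end{lemma}

\begin{proof}
On a thin strip $0<\eta<\eta_0$, take a branch $\omega$ of
$\log(\varphi\circ\psi)$. Its real part is periodic in $t$ and tends to $0$ as
$\eta\to0$. By Schwarz reflection, $\omega$ extends holomorphically across
$\eta=0$, with periodic derivative. So there are $K$ and $0<\eta_1\le1$ such that
\begin{equation}\label{eq:omega}
  |\omega'|\le K,\qquad|\omega''|\le K,\qquad|\re\omega|\le K\eta
  \qquad(0\le\eta\le\eta_1).
\end{equation}
The finitely many $k<1/\eta_1$ are covered by the resolvent bound in \eqref{eq:nr}.

For $k\ge1/\eta_1$, integrate over the curve $z(t)$ of Lemma~\ref{lem:subdiv} with
$\delta=1/k$. On this curve $|\varphi|^k\le e^K$. On $\Gamma_j=z(I_j)$ put
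$g_j=\chi_j\varphi^k$, and let $\tau_j=ik\omega'(\delta+it_j)/\sigma_j$ for a
point $t_j\in I_j$. Then
\[
  g_j'-\tau_jg_j=\varphi^k\bigg[\frac{\chi_j'(t)}{z'(t)}
  +ik\chi_j(t)\Big(\frac{\omega'(\delta+it)}{z'(t)}
  -\frac{\omega'(\delta+it_j)}{\sigma_j}\Big)\bigg],
\]
and consequently
\[
  |\sigma_j|\,|g_j'-\tau_jg_j|\lesssim|I_j|^{-1}+k\,|z'/\sigma_j-1|+k|I_j| .
\]
By (a) and (b), the right side has $L^2(I_j)$ norm $\lesssim|I_j|^{-1/2}$. Arc
length on $\Gamma_j$ is comparable to $|\sigma_j|\,dt$, so
\[
  \norm{g_j}_{L^2(\Gamma_j)}\lesssim(|\sigma_j||I_j|)^{1/2},\qquad
  \norm{g_j'-\tau_jg_j}_{L^2(\Gamma_j)}\lesssim(|\sigma_j||I_j|)^{-1/2}.
\]
By (c), Lemma~\ref{lem:arc}(ii) applies and shows that each $g_j$ contributes
$\lesssim1$ to the integral. There are $N\lesssim\sqrt k$ of them.
\end{proof}

\begin{remark}
For $\varphi=\Psi^{-1}$ the integral is the $k$-th Faber polynomial of $E$
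evaluated at $A$, and we can take $\omega(\zeta)=\zeta$ and $K=\eta_1=1$. Its norm
is therefore at most $c\sqrt k$ with an \emph{absolute} constant $c$, whenever
$V(A)\subseteq E$.
\end{remark}

\subsection{Choosing the parameters}\label{sec:param}

Let $(E,F)$ be a convex pair. In this subsection all constants depend only on $E$
and $F$. The two sets are strictly separated by a line, hence also by a large
circle $\Gamma_0$ with $E$ inside and $F$ outside. Fix a closed concentric annulus
$\mathcal N\subseteq\Omega$ with $\Gamma_0$ in its interior. Then fix positively
oriented level curves $\Gamma_E$ of $E$ and $\Gamma_F$ of $F$, so close to these
sets that they enclose no point of $\mathcal N$ and
\begin{equation}\label{eq:gap}
  \max_{\Gamma_E}|\Phi|<\min_{\mathcal N}|\Phi|,\qquad
  \max_{\mathcal N}|\Phi|<\min_{\Gamma_F}|\Phi| .
\end{equation}
For $z$ inside $\Gamma_E$ and inside $\Gamma_F$, respectively, define
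\[
  R_k(z):=\frac1{2\pi i}\oint_{\Gamma_E}\frac{\Phi(\xi)^k}{\xi-z}\,d\xi,\qquad
  S_k(z):=\frac1{2\pi i}\oint_{\Gamma_F}\frac{\Phi(\xi)^{-k}}{\xi-z}\,d\xi .
\]
Outside the contours we use the same integrals plus $\Phi(z)^k$ and
$\Phi(z)^{-k}$, respectively. By the residue theorem, this continues $R_k$
holomorphically to $\widehat{\mathbb C}\setminus F$ and $S_k$ to
$\widehat{\mathbb C}\setminus E$. The function $R_k$ is the one in
\cite[Section~3.1]{rtw}. To treat $A$ and $B$ symmetrically, we glue it to $1/S_k$.

\begin{lemma}\label{lem:glue}
For all large $k$ there is a rational function $r$ of degree $k$, with zeros inside
$\Gamma_0$, poles outside $\Gamma_0$, and $r(\infty)\notin\{0,\infty\}$, such that
\[
  r=R_ke^{-u_+}\ \text{ inside }\Gamma_0,\qquad
  1/r=S_ke^{-u_-}\ \text{ outside }\Gamma_0 .
\]
Here $u_\pm$ are holomorphic and bounded by $1$ on the respective regions.
\end{lemma}

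\begin{proof}
By \eqref{eq:gap} there is $\vartheta<1$ such that, uniformly on $\mathcal N$,
\[
  R_k=\Phi^k(1+\mathcal O(\vartheta^k)),\qquad
  S_k=\Phi^{-k}(1+\mathcal O(\vartheta^k)).
\]
For large $k$, the principal logarithm of $R_kS_k$ is thus holomorphic and
$\mathcal O(\vartheta^k)$ on $\mathcal N$. Split its Laurent series as $u_++u_-$,
with $u_+$ holomorphic inside the outer circle of $\mathcal N$ and $u_-$
holomorphic outside the inner one, including $\infty$. By Cauchy's estimates, both
are $\mathcal O(\vartheta^k)$ on their side of $\Gamma_0$.

The functions $R_ke^{-u_+}$ and $e^{u_-}/S_k$ agree near $\Gamma_0$. Together they
define a meromorphic function on the sphere, that is, a rational function $r$. It
has no poles inside $\Gamma_0$ and no zeros outside. Its winding number along
$\Gamma_0$ is that of $\Phi^k$, namely $k$, so it has exactly $k$ zeros. Finally,
$r(\infty)=e^{u_-(\infty)}\Phi(\infty)^k$ is finite and nonzero.
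\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{thm:main}
Let $(E,F)$ be a convex pair of modulus $h$. There is a constant $c=c(E,F)$ and,
for each $k\ge1$, there are parameters $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$
depending only on $E,F,k$, with the following property. If $A,B$ are bounded
operators on complex Banach spaces with $V(A)\subseteq E$ and $V(-B)\subseteq F$,
then for every bounded $C$
\[
  \norm{X-X^{(k)}}\le c\,k\,h^{-k}\,\norm X .
\]
\end{theorem}

\begin{proof}
For large $k$, let $\alpha_j$ and $\beta_j$ be the zeros and poles of the function
$r$ in Lemma~\ref{lem:glue}. Then $r_k$ is a constant multiple of $r$, so
\eqref{eq:err} holds with $r$ in its place. The operator $R_k(A)$ is the integral
in Lemma~\ref{lem:faber} with $\varphi=\Phi$. Likewise, $h^kS_k(-B)$ is that
integral for the set $F$, the operator $-B$ and $\varphi=h/\Phi$. Hence
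\[
  \norm{R_k(A)}\lesssim\sqrt k,\qquad\norm{S_k(-B)}\lesssim\sqrt k\,h^{-k}.
\]
Cauchy's formula on the fixed contours $\Gamma_E,\Gamma_F$ and \eqref{eq:nr} show
that $e^{-u_+(A)}$ and $e^{-u_-(-B)}$ have norms $\lesssim1$. Therefore
$\norm{r(A)}\,\norm{r(-B)^{-1}}\lesssim kh^{-k}$, as required.

For the remaining finitely many $k$, fix any $\alpha_j\in E$ and $\beta_j\in F$.
The same Cauchy estimate bounds $r_k(A)$ and $r_k(-B)^{-1}$, and we enlarge $c$.
\end{proof}

\begin{remark}\label{rem:rate}
Let $A=B$ be a matrix on $\ell^\infty$ whose diagonal entries lie in $[1,\kappa]$,
$\kappa\ge2$, and include both endpoints. Assume that
$\sum_{j\ne i}|a_{ij}|\le a_{ii}/2$ for all $i$. We may take
$E=-F=\bigcup_{1\le x\le\kappa}D(x,x/2)$. The product of $(z-2^j)/(z+2^j)$ over
$0\le j\le\lceil\log_2\kappa\rceil$ is bounded on $E$ by an absolute constant less
than $1$. So \eqref{eq:gonchar} gives $\log h\gtrsim1/\log\kappa$.

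In contrast, disjoint discs as in \eqref{eq:discs} must contain $\{1,\kappa\}$ and
$\{-1,-\kappa\}$. If $h_0$ is their modulus, the invariance of the cross-ratio under
the M\"obius map $\Phi$ gives $(\kappa-1)^2/(4\kappa)\le4h_0/(h_0-1)^2$. Thus
$\log h_0\lesssim\kappa^{-1/2}$, and by \eqref{eq:gonchar} the right side of
\eqref{eq:robol} is never below $h_0^{-k}\norm X$.
\end{remark}

\section{Convergence of ADI in $\qt_p$}

On $\ell^p$ we can be more precise, and obtain explicit constants for arbitrary
parameters. The arguments do not use the Toeplitz structure. They apply to all
bounded operators given by a matrix, which is a restriction only for $p=\infty$.
Throughout, $1\le p\le\infty$ and
\[
  \frac1p+\frac1{p'}=1,\qquad\frac1q=\Big|\frac12-\frac1p\Big| .
\]
We allow the center and the radius in \eqref{eq:discs} to vary along the diagonal.

\begin{definition}
A matrix $A$ is \emph{$p$-enclosed} in a compact convex set $E$, with radius
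$\rho$, if
\[
  A=\diag(d_i)+\diag(\rho_i)^{1/p'}\,M\,\diag(\rho_i)^{1/p},
\]
where $M$ is a matrix with $\norm M_p\le1$, $0\le\rho_i\le\rho$, and
$D(d_i,\rho_i)\subseteq E$ for all $i$. A zeroth power is the identity.
\end{definition}

The bound $\norm{A-z_0I}_p\le\rho$ is the case $d_i=z_0$, $\rho_i=\rho$. For
$p\in\{1,\infty\}$ we can use the Gershgorin discs, so every bounded matrix is then
$p$-enclosed in $V(A)$.

\subsection{Passing to a weighted $\ell^2$ norm}

We start from a known factorization result of Maurey type, see
\cite[Chapter~VI]{gcrf}, and include its short proof. The symbol $\preceq$ denotes
the semidefinite order.

\begin{lemma}\label{lem:maurey}
Let $2<p\le\infty$, $s=q/2$, and let $M$ be an $n\times n$ matrix with
$\norm M_p\le1$. For every vector $v\ge0$ there is $v^+\ge0$ with
$\norm{v^+}_s\le\norm v_s$ and $M^*\diag(v)M\preceq\diag(v^+)$.
\end{lemma}

\begin{proof}
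Let $G\succeq0$ have trace $1$, and let $\xi$ be a circular complex Gaussian vector
with covariance $G$. For $p<\infty$, $\mathbb E|\xi_i|^p$ is a fixed multiple of
$G_{ii}^{p/2}$. So $\mathbb E\norm{M\xi}_p^p\le\mathbb E\norm\xi_p^p$ reads
\[
  \norm{((MGM^*)_{ii})_i}_{p/2}\le\norm{(G_{ii})_i}_{p/2}.
\]
For $p=\infty$ this follows from the triangle inequality in mean square. Since $s$
is conjugate to $p/2$,
\[
  \tr(M^*\diag(v)MG)\le\norm v_s\norm{(G_{ii})_i}_{p/2}
  =\max_{v^+\ge0,\ \norm{v^+}_s\le\norm v_s}\tr(\diag(v^+)G).
\]
By the minimax theorem, a single $v^+$ works for all $G$.
\end{proof}

\begin{lemma}\label{lem:lp}
Let $A$ be $p$-enclosed in $E$ with radius $\rho$, let $\eps>0$, and let $f$ be
holomorphic near $E_\eps$. Then
\[
  \norm{f(A)}_p\le2\Big(1+\frac\rho\eps\Big)^{1/q}\max_{E_\eps}|f| .
\]
If $\norm{A-z_0I}_p\le\rho$ and $E=D(z_0,\rho)$, the constant can be replaced by
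$(1-\theta^q)^{-1/q}\le(1+\rho/\eps)^{1/q}$, where $\theta=\rho/(\rho+\eps)$.
\end{lemma}

\begin{proof}
\emph{Reductions.} It suffices to treat polynomials: the inequality for them forces
$\sigma(A)\subseteq E_\eps$, and Runge's theorem then extends it. Transposition
exchanges $p$ and $p'$ in the hypothesis and in the claim, so we may assume
$p<\infty$. The leading $n\times n$ sections of $A$ satisfy the same hypothesis and
converge strongly to $A$, so we may assume that $A$ is finite. Transposing again if
needed, we are left with a finite matrix and $2\le p\le\infty$.

Put $\tilde\rho_i=\rho_i+\eps$, $\theta_i=\rho_i/\tilde\rho_i\le\theta$,
$\Delta=\diag(\tilde\rho_i)$ and $\Theta=\diag(\theta_i)$. Then
\[
  A=\diag(d_i)+\Delta^{1/p'}\tilde M\Delta^{1/p},\qquad
  \tilde M:=\Theta^{1/p'}M\Theta^{1/p}.
\]
We bound $|y^Tf(A)x|$ for $\norm x_p=\norm y_{p'}=1$. By continuity, we may assume
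that no entry of $y$ vanishes. Suppose first that $p>2$, and put $s=q/2$ and
$u_i=|y_i|^{2-p'}$, so that $\norm u_s=1$.

\emph{The weight.} Let
$\mathcal K=\{v\ge0:\sum_iv_i^s\le(\rho+\eps)/(1-\theta)\}$. For $v\in\mathcal K$,
let $\mathcal F(v)$ be the set of vectors $v'$ such that
\begin{equation}\label{eq:fix}
\begin{gathered}
  v_i'\ge u_i\tilde\rho_i^{1/s}\ \text{ for all }i,\qquad
  \tilde M^*\diag(v)\tilde M\preceq\diag(v'),\\
  \sum_i(v_i')^s\le\rho+\eps+\sum_i\theta_iv_i^s .
\end{gathered}
\end{equation}
This is a convex subset of $\mathcal K$, and $\mathcal F$ has a closed graph. To see
that $\mathcal F(v)$ is nonempty, apply Lemma~\ref{lem:maurey} to the vector
$(\theta_i^{2/p'}v_i)_i$. Since $\theta_i\le1$ and $2s/p'\ge1$, the resulting $v^+$
satisfies
\[
  \tilde M^*\diag(v)\tilde M\preceq\diag(v^+),\qquad
  \sum_i(v_i^+)^s\le\sum_i\theta_iv_i^s .
\]
Hence $v_i'=\max\{v_i^+,u_i\tilde\rho_i^{1/s}\}$ fulfills \eqref{eq:fix}.

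By Kakutani's fixed point theorem there is $v\in\mathcal F(v)$. Define
$w_i=v_i\tilde\rho_i^{-1/s}$. As $1-\theta_i=\eps/\tilde\rho_i$, the first and last
conditions in \eqref{eq:fix} become
\begin{equation}\label{eq:w}
  w_i\ge u_i>0,\qquad\sum_iw_i^s\le1+\rho/\eps .
\end{equation}

\emph{The Hilbert space estimate.} Let $\norm\xi_w^2=\sum_iw_i|\xi_i|^2$. The
semidefinite inequality in \eqref{eq:fix} says that
$M_0=\Delta^{1/q}\tilde M\Delta^{-1/q}$ is a contraction for $\norm\cdot_w$.
Moreover, $A=\diag(d_i)+\Delta^{1/2}M_0\Delta^{1/2}$. If $\norm\xi_w=1$ and
$\pi_i=w_i|\xi_i|^2$, then
\[
  \Big|\langle A\xi,\xi\rangle_w-\sum_i\pi_id_i\Big|
  \le\norm{\Delta^{1/2}\xi}_w^2=\sum_i\pi_i\tilde\rho_i .
\]
So $\langle A\xi,\xi\rangle_w$ belongs to the convex combination
$\sum_i\pi_iD(d_i,\tilde\rho_i)\subseteq E_\eps$. On a Hilbert space, the norm of a
polynomial of an operator is at most twice its maximum modulus on the numerical
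range \cite[Theorem~3]{ls}. Therefore $\norm{f(A)}_w\le2\max_{E_\eps}|f|$.

Finally, $\norm x_w^2\le\norm w_s$ by H\"older's inequality, and
$\sum_i|y_i|^2/w_i\le\sum_i|y_i|^{p'}=1$. Together with \eqref{eq:w}, this gives
\[
  |y^Tf(A)x|\le\norm{f(A)}_w\norm w_s^{1/2}
  \le2(1+\rho/\eps)^{1/q}\max_{E_\eps}|f| .
\]
For $p=2$ the Hilbert space estimate applies directly, with $w_i=1$.

\emph{A single disc.} Here $\tilde M=\theta M$, and Lemma~\ref{lem:maurey} applied
to $\theta^2v$ gives $\sum_i(v_i^+)^s\le\theta^q\sum_iv_i^s$. We may thus replace
$\theta_i$ by $\theta^q$ in \eqref{eq:fix}, which leads to
$\sum_iw_i^s\le(1-\theta^q)^{-1}$. Since $\norm{A-z_0I}_w\le\rho+\eps$, von
Neumann's inequality gives $\norm{f(A)}_w\le\max_{E_\eps}|f|$, without the factor $2$.
\end{proof}

\subsection{Error bounds}

\begin{theorem}\label{thm:lp}
Let the matrices $A$ and $-B$ be $p$-enclosed in disjoint compact convex sets $E$
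and $F$, with radii $\rho_A$ and $\rho_B$. For arbitrary parameters,
\[
  \norm{X-X^{(k)}}_p\le4
  \Big[\Big(1+\frac{\rho_A}{\eps_A}\Big)\Big(1+\frac{\rho_B}{\eps_B}\Big)\Big]^{|\frac12-\frac1p|}
  \mathcal Z(r_k;E_{\eps_A},F_{\eps_B})\,\norm X_p .
\]
Under the hypothesis \eqref{eq:discs}, the factor $4$ can be omitted.
\end{theorem}

\begin{proof}
In \eqref{eq:err}, apply Lemma~\ref{lem:lp} to $r_k(A)$ and to $(1/r_k)(-B)$.
\end{proof}

If the sets have no sharp points, in the sense below, this refines the factor $k$
of Theorem~\ref{thm:main}. The hypothesis includes all pairs of disjoint discs of
positive radii.

\begin{corollary}\label{cor:lp}
Let $(E,F)$ be a convex pair in which both sets are unions of closed discs of a
fixed radius $\rho_0>0$. If $A$ and $-B$ are $p$-enclosed in $E$ and $F$, the
parameters of Theorem~\ref{thm:main} give
\[
  \norm{X-X^{(k)}}_p\le c(E,F)\,k^{|1-2/p|}\,h^{-k}\,\norm X_p .
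\]
\end{corollary}

\begin{proof}
For convex sets with nonempty interior, \cite[Lemmas~3.1 and~3.2]{rtw} state that
\[
  \sup_E|R_k|\le\frac{3(1+h^{-k})}{1-h^{-2k}},\qquad
  \sup_\Omega|R_k-\Phi^k|\le1+\sup_E|R_k| .
\]
Let $z\in E_{1/k}\setminus E$, and choose a disc $D(z_0,\rho_0)\subseteq E$
containing the point of $E$ nearest to $z$. The maximum principle on
$\widehat{\mathbb C}\setminus E$ gives
$|\Psi^{-1}(z)|\le|z-z_0|/\rho_0\le1+1/(k\rho_0)$. By \eqref{eq:omega} with
$\varphi=\Phi$, it follows that $|\Phi(z)|^k\le e^{K/\rho_0}$ for large $k$.

Hence the function $r$ of Lemma~\ref{lem:glue} satisfies $|r|\lesssim1$ on
$E_{1/k}$. Exchanging the two sets and replacing $\Phi$ by $h/\Phi$, we also get
$|1/r|\lesssim h^{-k}$ on $F_{1/k}$. We may take $\rho_A,\rho_B$ to be the diameters
of $E,F$, and Theorem~\ref{thm:lp} with $\eps_A=\eps_B=1/k$ proves the claim for
large $k$. For the other $k$, use the same theorem with fixed small
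$\eps_A,\eps_B$.
\end{proof}

\section{Lower bounds for Toeplitz coefficients}

We now show that, for discs, the power of $k$ in Corollary~\ref{cor:lp} is present
in the best low-rank approximation of the solution. No choice of parameters removes
it, and neither does a projection onto $k$-dimensional rational Krylov spaces.

Sequences are indexed from $0$, $e_0$ is the first coordinate vector, and $Z$ is the
lower shift matrix. For $0<a<1$ put $b_a(x)=(x-a)/(1-ax)$.

\begin{lemma}\label{lem:chirp}
Let $0<a<1$ and $k\ge1$. There is a sequence $y_a$ such that
\[
  y_a^T\,b_a(Z)^je_0=\xi_j:=\delta_{j,k}-\delta_{j,k+2}\quad(j\ge0),
\]
and $\norm{y_a}_m\lesssim k^{1/m-1/2}$ for $2\le m\le\infty$. The constant depends
only on $a$.
\end{lemma}

\begin{proof}
Write $b_a(e^{it})=e^{i\phi(t)}$, where $\phi$ is a diffeomorphism of $[-\pi,\pi]$
fixing $0$ and $\pm\pi$. We have $\phi'(t)=(1-a^2)/|1-ae^{it}|^2$, and so
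$|\phi''(t)|\asymp|\sin t|$. Put $g=(1-e^{-2i\phi})\phi'$ and
\[
  (y_a)_n:=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(nt-k\phi(t))}g(t)\,dt,\qquad n\ge0 .
\]
The vector $b_a(Z)^je_0$ lists the Taylor coefficients of $b_a^j$, which are
summable. Therefore
\[
  y_a^Tb_a(Z)^je_0=\frac1{2\pi}\int_{-\pi}^\pi e^{i(j-k)\phi}(1-e^{-2i\phi})\,d\phi=\xi_j .
\]
Bessel's inequality gives $\norm{y_a}_2\lesssim1$.

For the maximum norm we use van der Corput's lemma \cite[Chapter~VIII]{stein}: if
$f$ is smooth and real with $|f''|\ge\mu$ on an interval $I$, then
$|\int_Ie^{if}g|\lesssim\mu^{-1/2}(\sup_I|g|+\int_I|g'|)$. For $l\ge1$, the points
whose distance from $\{0,\pm\pi\}$ lies between $2^{-l-1}\pi$ and $2^{-l}\pi$ form
at most four intervals. On each of them we can take $\mu\asymp k2^{-l}$. Moreover
$\sup|g|+\int|g'|\lesssim2^{-l}$ there, because $g$ is smooth and vanishes at
$0,\pm\pi$. Hence
\[
  \norm{y_a}_\infty\lesssim\sum_{l\ge1}2^{-l}(k2^{-l})^{-1/2}\lesssim k^{-1/2}.
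\]
The other values of $m$ follow from H\"older's inequality.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $E,F$ be disjoint closed discs of positive radii and modulus $h$, and let
$1\le p\le\infty$. There are bidiagonal Toeplitz matrices $A,B\in\qt_p$ satisfying
\eqref{eq:discs}, and a constant $c>0$, with the following property. For every
$k\ge1$ there is $C$ of rank one such that the solution of \eqref{eq:sylv} satisfies
\[
  \norm{X-Y}_p\ge c\,k^{|1-2/p|}\,h^{-k}\,\norm X_p
\]
for all operators $Y$ of rank at most $k$. In particular, this holds for
$Y=X^{(k)}$ with any parameters.
\end{theorem}

\begin{proof}
After a rigid motion, $E=D(0,\rho_A)$ and $F=D(d,\rho_B)$ with $d>\rho_A+\rho_B$.
Let $\alpha\in E$ and $\beta\in F$ be the two points that are symmetric with respect
to both boundary circles. Then, for some $a,a'\in(0,1)$,
\[
  \alpha=a\rho_A,\quad\beta=\rho_A/a,\qquad
  d-\beta=a'\rho_B,\quad d-\alpha=\rho_B/a' .
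\]
The function $m(z)=(z-\alpha)/(z-\beta)$ satisfies
\[
  m(\rho_Ax)=-a\,b_a(x),\qquad 1/m(d-\rho_Bx)=-a'\,b_{a'}(x),
\]
so that $h=1/(aa')$.

Assume first that $p\le2$. Take $A=\rho_AZ$ and $-B=dI-\rho_BZ$, and put
$U=b_a(Z)$ and $W=b_{a'}(Z)$. Both $U$ and $W$ have spectral radius at most $1$, by
the spectral mapping theorem. Equations \eqref{eq:adi} and \eqref{eq:err}, for one
step with parameters $\alpha,\beta$, give
\[
  X-h^{-1}UXW=(\beta-\alpha)(A-\beta I)^{-1}C(B+\alpha I)^{-1}.
\]
Choose the rank one matrix $C$ for which the right side is $e_0y_{a'}^T$. With
constants independent of $k$, Lemma~\ref{lem:chirp} yields
\begin{equation}\label{eq:X}
  X=\sum_{n\ge0}h^{-n}U^ne_0y_{a'}^TW^n,\qquad
  \norm X_p\lesssim\norm{y_{a'}}_{p'}\lesssim k^{-1/q}.
\end{equation}

To an operator $Y$ we associate the $(k+1)\times(k+1)$ matrix
\[
  G(Y)_{ij}:=h^{k-(i+j)/2}\,y_a^TU^iYW^je_0,\qquad0\le i,j\le k .
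\]
For the solution,
$G(X)_{ij}=h^{k-(i+j)/2}\sum_{n\ge0}h^{-n}\xi_{n+i}\xi_{n+j}$. This equals
$1+h^{-2}$ if $i=j$, equals $-h^{-1}$ if $|i-j|=2$, and vanishes otherwise. So
$G(X)$ is real symmetric, with eigenvalues at least $(1-h^{-1})^2$.

If $\operatorname{rank}Y\le k$, then $G(Y)$ is singular. Hence, in the Frobenius
norm,
\begin{align*}
  (1-h^{-1})^2&\le\norm{G(X-Y)}_F\\
  &\le h^k\norm{y_a}_{p'}\norm{X-Y}_p
  \Big(\sum_{i\ge0}h^{-i}\norm{U^i}_p^2\Big)^{\frac12}
  \Big(\sum_{j\ge0}h^{-j}\norm{W^j}_p^2\Big)^{\frac12}.
\end{align*}
Both series converge and do not depend on $k$. Thus
$\norm{X-Y}_p\gtrsim k^{1/q}h^{-k}$. Comparing with \eqref{eq:X} proves the claim,
since $2/q=|1-2/p|$.

For $p>2$, replace $Z$ by $Z^T$ in the definitions of $A,B,U,W$. Take $y_ae_0^T$ in
place of $e_0y_{a'}^T$, and set $G(Y)_{ij}=h^{k-(i+j)/2}e_0^TU^iYW^jy_{a'}$. The
matrix $G(X)$ is unchanged. The same estimates hold, with $y_a$ and $y_{a'}$ now
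measured in $\ell^p$, where their norms are again $\lesssim k^{-1/q}$.
\end{proof}

\begin{remark}
The cases $p=1,\infty$ show that, for discs, the factor $k$ in
Theorem~\ref{thm:main} cannot be replaced by $o(k)$. The exponent $|1/2-1/p|$ in
Theorem~\ref{thm:lp} cannot be lowered either, even with a larger constant.
Otherwise, the choice $r_k=m^k$ and $\eps_A=\eps_B=1/k$ would contradict
Theorem~\ref{thm:lower}.
\end{remark}

\section{Conclusions}

For coefficients whose numerical ranges lie in a convex pair, ADI attains the
Zolotarev rate $h^{-k}$ on every Banach space, at the cost of one factor $k$. For
matrices on $\ell^p$ enclosed in disjoint discs, the exact worst-case cost is of
order $k^{|1-2/p|}$. When $C$ has rank one, no approximation of the same rank
improves on this order in the worst case.

Some questions remain. The constant in Theorem~\ref{thm:main} is not explicit, and
the right-hand side $C$ in Theorem~\ref{thm:lower} depends on $k$. We have not
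proved that the factor $k$ is necessary for convex pairs other than discs, nor that
the exponent $3/4$ in Theorem~\ref{thm:any} is optimal.

\end{document}
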